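# Sharp deviation probabilities for the estimation of regression level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laloë and Servien proved that the kernel plug-in estimator of a regression level set has a mean error of order at most $(nh^d)^{-1/2}$, the error being the volume of the symmetric difference. We replace this bound by an exponential inequality: beyond its typical size, the error exceeds $\varepsilon$ with probability at most $\exp\{-cn\varepsilon^2(h+\varepsilon)\}$. We show that this exponent has the right order and compute it exactly in three regimes. Finally, we find the best exponent achievable by any estimator, in the local minimax sense. It is $c_*n\varepsilon^{5/2}$ in every dimension, with an explicit $c_*$, and data-driven anisotropic kernel estimators come arbitrarily close to it.

**Key-words and phrases:** Regression function, Level set, Kernel estimator, Large and moderate deviations, Minimax exponent.

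## 1 Introduction

Let $(X,Y)$ have law $P$ on $\mathbb R^d\times J$, with $J\subset\mathbb R$ bounded, and let $r(x)=\mathbb E[Y|X=x]$. Given $t>0$ and $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, we wish to recover
$$\mathcal L(t)=\{x:r(x)>t\}.$$
The plug-in estimator is $\mathcal L_n(t)=\{x:r_n(x)>t\}$, where, for a kernel $K$ and a bandwidth $h$,
$$r_n(x)=\frac{\sum_iY_iK((X_i-x)/h)}{\sum_iK((X_i-x)/h)}\qquad(0/0=0).$$
We measure its error in a compact window $D$ by
$$\Lambda_n=\lambda\big(D\cap(\mathcal L_n(t)\,\Delta\,\mathcal L(t))\big),$$
where $\lambda$ is the Lebesgue measure.

The typical size of such errors is well understood. Following the work of Cadre [3] on densities, Laloë and Servien [10, Theorem 2.2] obtained $\mathbb E\Lambda_n=O(1/\sqrt{nh^d})$ when $nh^d/(\log n)^7\to\infty$ and $nh^{d+4}\log n\to0$. Dau, Laloë and Servien [4] then identified the exact limit. For densities, Mason and Polonik [14] proved asymptotic normality, and Doss and Weng [6] and Qiao [18] gave expansions of the risk that include the bias. Optimal rates for plug-in rules are due to Audibert and Tsybakov [1] and Rigollet and Vert [19].

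Less is known about the probability of a large error, although this is the relevant quantity when a region must be delimited with high confidence. Uniform bounds on $r_n-r$ give $\mathbb P(\Lambda_n\ge\varepsilon)$ an exponent of order $nh^d\varepsilon^2$. For empirical risk minimizers, excess risk inequalities such as those of Massart and Nédélec [15] lead to the order $n\varepsilon^3$. Exact exponents are available for other losses: see Louani [12] and Gao [8] for the $L_1$ error of kernel density estimators, and Mokkadem, Pelletier and Thiam [16] for $r_n$ itself. Minimax criteria based on deviation probabilities were studied by Korostelev [9], Puhalskii and Spokoiny [17], and Ma, Verchand and Samworth [13]. We know of no exact exponent for the volume error of a level set estimator.

Our first result is an exponential inequality that implies the bound of [10], without its conditions on the bandwidth. For $d\ge2$ we also show that the exact first-order behavior of the error holds almost surely. The second result gives the exact exponent of $\mathbb P(\Lambda_n\ge\varepsilon)$ in three regimes. The third gives the best exponent over all estimators, constant included.

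Section 2 contains the statements. Section 3 evaluates the constants on an example, and Section 4 gives the proofs.

## 2 Main results

### 2.1 Exponential rate of convergence

Put $\Sigma=\{x\in D:r(x)=t\}$ and $a_n=(nh^d)^{-1/2}$. We use the following assumptions.

**A0** $X$ has a density $f$ with $\inf_Df>0$. The functions $r$ and $f$ are of class $C^2$ on a neighborhood of $D$.

**A1** $\Sigma$ is nonempty and lies in the interior of $D$, and $\nabla r\neq0$ on $\Sigma$.

**A2** $K$ is a radial, compactly supported probability density of class $C^1$.

The assumptions of [10] imply these, with $D$ the closure of a bounded level set $\mathcal L(t^-)$, $t^-<t$. The proof in [10] also integrates the error over $\mathcal L(t^-)$ only. We make this window explicit because nothing is assumed about the amount of data outside it. Exact constants require one more assumption.

**A3** The function $\sigma^2(x)=\operatorname{Var}(Y|X=x)$ is continuous and positive near $\Sigma$.

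Integrals over $\Sigma$ are taken with respect to the $(d-1)$-dimensional Hausdorff measure $\mathcal H$, which is the counting measure if $d=1$. Set $m=f\cdot(r-t)$, $\tilde K=\int K^2$ and, on $\Sigma$,
$$p=f\|\nabla r\|,\qquad \alpha=\frac{f\|\nabla r\|^2}{\sigma^2},\qquad \beta=\frac{\operatorname{tr}\nabla^2m}{2p}\int u_1^2K(u)\,du .$$
With $\zeta$ a standard normal variable, let
$$R_n=\int_\Sigma\mathbb E\Big|h^2\beta+a_n(\tilde K/\alpha)^{1/2}\zeta\Big|\,d\mathcal H .$$

**Theorem 2.1** *Assume **A0**–**A2**.*

*(a) There are $h_0,c,C>0$ such that, for all $n\geq 1$, $h\le h_0$ and $\varepsilon\ge C(h^2+a_n)$,*
$$\mathbb P(\Lambda_n\ge\varepsilon)\le\exp\{-c\,n\varepsilon^2(h+\varepsilon)\}.$$

*(b) Assume also **A3**, $nh^d\to\infty$ and $nh^{d+4}=O(1)$. Then $\mathbb E\Lambda_n\sim R_n$. For every $\tau>0$ there is $c_\tau>0$ such that, for $n$ large,*
$$\mathbb P(|\Lambda_n/R_n-1|>\tau)\le5\exp(-c_\tau h^{1-d}).$$

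Since $nha_n^2=h^{1-d}$, part (a) gives $(\mathbb E\Lambda_n^q)^{1/q}\le C_q(h^2+a_n)$ for every $q\geq1$. The case $q=1$ contains Theorem 2.2 of [10]. Equivalents of the mean like the one in (b) are known [4, 6, 18], and the contribution of (b) is the concentration. By the Borel–Cantelli lemma, it yields $\Lambda_n/R_n\to1$ almost surely as soon as $h^{d-1}\log n\to0$.

### 2.2 Exact deviation exponents

Let $K_1$ be the one-dimensional marginal of $K$, let $\kappa=\int K_1^2$, and define
$$B=\int_\Sigma|\beta|\,d\mathcal H,\qquad V=\kappa\int_\Sigma\alpha^{-1}d\mathcal H,\qquad U=\int_\Sigma\alpha^{-1/2}d\mathcal H .$$
With $\mathcal M(x,\theta)=\mathbb E[e^{\theta(Y-t)}|X=x]$, define also
$$\iota(x)=f(x)\Big(1-\inf_{\theta\in\mathbb R}\mathcal M(x,\theta)\Big),\qquad I(\varepsilon)=\inf\Big\{\int_A\iota\,d\lambda:\ A\subset D,\ \lambda(A)=\varepsilon\Big\}.$$

**Theorem 2.2** *Assume **A0**–**A3**. Let $h\to0$, and let $\varepsilon=\varepsilon_n$ satisfy $\varepsilon/a_n\to\infty$.*

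*(i) If $\varepsilon/h\to0$, $h^2=O(\varepsilon)$ and $\limsup Bh^2/\varepsilon<1$, then*
$$\log\mathbb P(\Lambda_n\ge\varepsilon)\sim-\frac{nh(\varepsilon-Bh^2)^2}{2V}.$$

*(ii) If $\varepsilon/h\to\infty$ and $\varepsilon\to0$, then*
$$\log\mathbb P(\Lambda_n\ge\varepsilon)\sim-\frac{n\varepsilon^3}{24\,U^2}.$$

*(iii) Let $\varepsilon\in(0,\lambda(D))$ be fixed. If $\mathbb P(Y<t|X=x)$ and $\mathbb P(Y>t|X=x)$ are positive for almost every $x\in D$, then*
$$n^{-1}\log\mathbb P(\Lambda_n\ge\varepsilon)\to\log(1-I(\varepsilon)).$$

The first two exponents come from different mechanisms. The exponent in (i) is achieved by shifting the estimated boundary. The exponent in (ii) is achieved by exchanging the inside and the outside on a band that straddles $\Sigma$, and it depends on neither $K$ nor $h$.

When $\varepsilon$ is of order $h$, the exponent is of order $nh^3$. One inequality is Theorem 2.1. The other follows by monotonicity from (ii), applied to sequences $\varepsilon'$ such that $\varepsilon'/h\to\infty$ arbitrarily slowly. We do not identify the constant in this crossover, nor when $\varepsilon$ is of order $a_n$.

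### 2.3 The optimal exponent

For a given tolerance $\varepsilon$, Theorem 2.1 suggests taking $h$ of order $\sqrt\varepsilon$, which gives an exponent of order $n\varepsilon^{5/2}$. We now compare this with all possible estimators.

Fix $L>0$ and a sequence $\eta=\eta_n\to0$. Let $\mathcal N_n$ be the set of laws $Q$ on $\mathbb R^d\times J$ with design density $f$, regression function $r_Q$ and conditional variance $\sigma_Q^2$, such that $r_Q-r\in C^2(\mathbb R^d)$ and, everywhere,
$$\|\nabla^2(r_Q-r)\|_{\rm op}\le L,\qquad|r_Q-r|\le\eta,\qquad|\sigma_Q^2-\sigma^2|\le\eta .$$
For an estimator $\hat{\mathcal L}$, put
$$\Pi_n(\hat{\mathcal L})=\sup_{Q\in\mathcal N_n}Q^n\Big(\lambda\big(D\cap(\hat{\mathcal L}\,\Delta\,\{r_Q>t\})\big)\ge\varepsilon\Big).$$
Finally, let
$$F=\inf\Big\{\int\Phi^2:\ \Phi\in C_c^\infty(\mathbb R),\ \Phi(0)=1,\ |\Phi''|\le1\Big\},\qquad W=\int_\Sigma\frac{\sigma^{4/3}}{f^{2/3}\|\nabla r\|^{5/3}}\,d\mathcal H .$$

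**Theorem 2.3** *Assume **A0**, **A1** and **A3**. If $\varepsilon\,n^{2/(d+4)}\to\infty$ and $\varepsilon/\eta\to0$, then*
$$\log\inf_{\hat{\mathcal L}}\Pi_n(\hat{\mathcal L})\sim-c_*\,n\varepsilon^{5/2},\qquad c_*=\frac{F}{2L^{1/2}W^{3/2}},$$
*the infimum being over all estimators. Moreover, for every $\tau>0$ there is a kernel estimator $\hat{\mathcal L}_n$, built from the sample and from $D,t,L,\varepsilon,\eta,\tau$ only, such that $\log\Pi_n(\hat{\mathcal L}_n)\le-(1-\tau)c_*n\varepsilon^{5/2}$ for $n$ large.*

The theorem covers all vanishing tolerances of larger order than the familiar rate $n^{-2/(d+4)}$. The power of $\varepsilon$ does not depend on $d$, whereas uniform bounds on $r_n-r$ give only $n\varepsilon^{2+d/2}$. The estimator $\hat{\mathcal L}_n$ uses a kernel that is elongated across the boundary and narrow along it.

The problem defining $F$ is Fuller's problem, whose known solution gives $F\approx1.528$ (see Leonov [11]). This numerical value is not used in the proofs.

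## 3 Study of an example

Let $X$ be uniform on $[-1/2,1/2]^2$ and let $Y$ be binary, with $r(x)=5/8-2\|x\|^2$ for $\|x\|\le1/2$. Take $t=1/2$, $D=\{\|x\|\le2/5\}$ and $K(u)=\frac3\pi(1-\|u\|^2)_+^2$. Then $\Sigma$ is the circle of radius $1/4$, on which $f=\|\nabla r\|=1$ and $\sigma=1/2$. Hence
$$\kappa\approx0.767,\qquad B=U=\pi/4,\qquad V=\kappa\pi/8,\qquad W=2^{-7/3}\pi .$$
For $\varepsilon\to0$ with $\varepsilon/a_n\to\infty$, the theorems give the following exponents.

| Estimator | Exponent |
|---|---|
| $\mathcal L_n(t)$, with $h\ll\varepsilon$ | $0.068\,n\varepsilon^3$ |
| $\mathcal L_n(t)$, with $\varepsilon\ll h\ll\sqrt\varepsilon$ | $1.66\,nh\varepsilon^2$ |
| $\mathcal L_n(t)$, with $h^2=\varepsilon/(5B)$, the best choice in (i) | $0.54\,n\varepsilon^{5/2}$ |
| Minimax over $\mathcal N_n$, with $L=4$ | $0.78\,n\varepsilon^{5/2}$ |

The bandwidths allowed in [10] satisfy $h^2=o(a_n)$, hence $h=o(\sqrt\varepsilon)$, so they do not reach the optimal order. The last line is a guarantee over perturbations as curved as $r$ itself, and it still exceeds the third, which concerns $P$ alone.

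## 4 Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $h$ or $\varepsilon$ and may differ between occurrences.

### 4.1 Proof of Theorem 2.1

#### 4.1.1 Preliminary results

We use a setting wide enough for the three theorems. The observations have law $Q$, where either $Q=P$, or $Q\in\mathcal N_n$ with $n$ large. In the second case, Landau's inequality gives $\|\nabla(r_Q-r)\|\le2\sqrt{L\eta}\to0$. Put $m_Q=f\cdot(r_Q-t)$.

Let $\nu=\nabla r/\|\nabla r\|$ on $\Sigma$. For small $|v|$, the map $(z,v)\mapsto z+v\nu(z)$ is a $C^1$ diffeomorphism onto a neighborhood of $\Sigma$. Its Jacobian tends uniformly to 1 as $v\to0$.

By the implicit function theorem, $m_Q$ has exactly one zero $z_Q$ on the normal segment through each $z\in\Sigma$. It has no other zero in $D$, and the map $z\mapsto z_Q-z$ tends to 0 in $C^1(\Sigma)$. Uniformly in $z$, as $v\to0$ and $\eta\to0$,
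$$m_Q(z_Q+v\nu(z))=(1+o(1))\,p(z)\,v.\tag{1}$$
Write $\mathcal T_w=\{z_Q+v\nu(z):z\in\Sigma,\ |v|\le w\}$. For small $w$, we have $|m_Q|>cw$ on $D\setminus\mathcal T_w$. Consequently, the set $D\cap\{|m_Q|\le w\}$ has volume at most $Cw$, and it meets any ball $\mathcal B$ of radius $Ch$ in a volume at most $Cwh^{d-1}$. Summing over dyadic values of $|m_Q|$, we obtain for $D_w=D\cap\{|m_Q|>w\}$
$$\int_{D_w}m_Q^{-2}\le\frac Cw,\qquad\int_{D_w\cap\mathcal B}m_Q^{-2}\le C\min\Big(\frac{h^{d-1}}w,\frac{h^d}{w^2}\Big)\le\frac{Ch^d}{w(h+w)}.\tag{2}$$

We consider estimators of the form $\{S>0\}$, with
$$S(x)=\frac1n\sum_{i=1}^nG_x(X_i,Y_i)+\chi(x)-\int K_x(u)\chi(x+hu)\,du,\tag{3}$$
where $G_x(X,Y)=h^{-d}(Y-t)K_x((X-x)/h)$. Here $\chi$ is a deterministic function whose Hessian is uniformly bounded near $D$. The kernels $K_x$ are deterministic, measurable in $x$, supported in a fixed ball and uniformly bounded in $C^1$. They satisfy $\int K_x=1$ and $\int uK_x(u)\,du=0$. Since $t>0$, the choice $\chi=0$, $K_x=K$ gives $\{S>0\}=\mathcal L_n(t)$.

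Write $S=m_Q+b+\xi$, where $\xi=S-\mathbb ES$ and, with $q=m_Q-\chi$,
$$b(x)=\int K_x(u)\big[q(x+hu)-q(x)-h\,u\cdot\nabla q(x)\big]du.\tag{4}$$
Then $|b|\le Ch^2$ and $\mathbb E\xi^2\le Ca_n^2$ on $D$. The error set is $E_n=D\cap(\{S>0\}\Delta\{m_Q>0\})$.

The following lemma is Bousquet's inequality [2], in a slightly weakened form.

**Lemma 4.1** *Let $Z=\sup_Gn^{-1}\sum_i(G(X_i,Y_i)-\mathbb EG)$, over a countable class of functions with $|G|\le H$ and $\mathbb EG^2\le s^2$. For $u\ge\mathbb EZ$,*
$$\mathbb P(Z\ge u)\le\exp\Big\{-\frac{n(u-\mathbb EZ)^2}{2s^2+8Hu}\Big\}.$$

All the classes used below are separable for the supremum norm, so the lemma applies to them.

**Lemma 4.2** *There are $h_0,c,C>0$ such that, if $h\le h_0$, $w\ge Ch^2$ and $uw\ge Ca_n^2$, then*
$$Q^n\big(\lambda(E_n\cap D_w)\ge u\big)\le\exp\{-c\,nuw(h+w)\}.$$

**Proof of Lemma 4.2** We may assume that $w$ is bounded, since $D_w$ is empty otherwise. On $E_n\cap D_w$ we have $|b+\xi|\ge|m_Q|$, hence $|\xi|\ge|m_Q|/2$. The event under study therefore implies $Z\ge u/2$, where
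$$Z=\sup\Big\{\int_{D_w}\frac{\psi\,\xi}{m_Q}:\ |\psi|\le1,\ \int|\psi|\le u\Big\}.$$
The Cauchy–Schwarz inequality and (2) give $\mathbb EZ\le C(ua_n^2/w)^{1/2}$. This is at most $u/4$ if the constant in the statement is large enough.

The functions indexing $Z$ are $G=\int_{D_w}\psi(x)G_x/m_Q(x)\,dx$, and they satisfy $|G|\le C/w$. Let $\mathcal B$ be the ball of radius $Ch$ centered at $X$. By the Cauchy–Schwarz inequality and (2) again,
$$G^2\le Ch^{-2d}\int_{D_w\cap\mathcal B}|\psi|\ \int_{D_w\cap\mathcal B}m_Q^{-2}\le\frac{Ch^{-d}}{w(h+w)}\int_{D_w\cap\mathcal B}|\psi| .$$
Thus $\mathbb EG^2\le Cu/(w(h+w))$. Since $u/w\le Cu/(w(h+w))$, Lemma 4.1 gives the result. $\square$

#### 4.1.2 Proof of Theorem 2.1

Take $Q=P$, $\chi=0$ and $K_x=K$.

(a) Choose $w=c\varepsilon$ so that $\lambda(D\setminus D_w)\le\varepsilon/2$, and apply Lemma 4.2 with $u=\varepsilon/2$.

(b) Write $a=a_n$. We have $h^2=O(a)$, so $R_n$ is of order $a$. Fix $\tau>0$, then $M$ large and $\delta$ small. By Lemma 4.2 with $w=cMa$ and $u=\tau a$,
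$$\mathbb P\big(\lambda(E_n\setminus\mathcal T_{Ma})\ge\tau a\big)\le\exp(-ch^{1-d}).\tag{5}$$
Chebyshev's inequality and (2) also give $\mathbb E\lambda(E_n\setminus\mathcal T_{Ma})\le Ca/M$.

Take Lipschitz functions $\psi_\pm$ with $\mathbf 1_{[\delta,\infty)}\le\psi_-\le\mathbf 1_{(0,\infty)}$ and $\mathbf 1_{[0,\infty)}\le\psi_+\le\mathbf 1_{(-\delta,\infty)}$. Then $\lambda(E_n\cap\mathcal T_{Ma})$ lies between the two variables
$$\Lambda^\pm=\int_{\mathcal T_{Ma}}\psi_\pm\big(-\operatorname{sgn}(m)\,S/a\big)\,d\lambda .$$
At $x=z+ay\nu(z)$, we have $\mathbb ES(x)/a=p(z)(y+h^2\beta(z)/a)+o(1)$. By Lyapunov's theorem, $\xi(x)/a$ converges in law to $p(z)(\tilde K/\alpha(z))^{1/2}\zeta$. Moreover, for any real $y_0$, the integral
$$\int_{-M}^M\psi_\pm\big(-\operatorname{sgn}(y)\,p\,(y+y_0)\big)\,dy$$
differs from $\min(|y_0|,M)$ by at most $2\delta/p$. Dominated convergence therefore yields
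$$\limsup|\mathbb E\Lambda^\pm-R_n|/a\le C(\delta+1/M),\tag{6}$$
with $C$ independent of $\delta$ and $M$. In particular, $\mathbb E\Lambda_n\sim R_n$.

From here on, constants may depend on $\tau,\delta,M$. Replacing one observation changes $\Lambda^\pm$ by at most
$$\frac C{nh^da}\,\sup_{\mathcal B}\lambda(\mathcal T_{Ma}\cap\mathcal B)\le\frac C{n(h+a)},$$
where $\mathcal B$ ranges over balls of radius $Ch$. There is no change unless the old or the new design point is within $Ch$ of $\mathcal T_{Ma}$, which has probability at most $C(h+a)$.

The Doob martingale of $\Lambda^\pm$ thus has increments bounded by $H=C/(n(h+a))$, and its conditional variances sum to at most $s^2=C/(n(h+a))$. Freedman's inequality [7] bounds the probability of a deviation $u$ by $2\exp\{-u^2/(2s^2+2Hu)\}$. Hence
$$\mathbb P(|\Lambda^\pm-\mathbb E\Lambda^\pm|\ge\tau a)\le2\exp(-cnha^2)=2\exp(-ch^{1-d}).$$
Together with (5) and (6), this proves (b), since $\tau$ is arbitrary. $\square$

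### 4.2 Proof of Theorem 2.2

#### 4.2.1 Preliminary results

Assume **A3**. The next lemma concerns the general statistic (3), under two further conditions.

- For $x\in\mathcal T_h$, the function $K_x(u)$ is $C^1$ in $(x,u)$, with $\|\nabla_xK_x(u)\|\le C/h$.
- Uniformly in $(z,u)$, $K_{z_Q}(u)$ converges to a function $K_z^\infty(u)$ that is continuous in $(z,u)$.

Define
$$\kappa(z)=\int_{\nu(z)^\perp}\Big|\int K_z^\infty(u)K_z^\infty(u+w)\,du\Big|\,d\mathcal H(w),\qquad V_\infty=\int_\Sigma\frac{\kappa(z)}{\alpha(z)}\,d\mathcal H(z).$$

**Lemma 4.3** *Suppose that $h\to0$, $\varepsilon/a_n\to\infty$, $\varepsilon/h\to0$ and $h^2=O(\varepsilon)$. Let $\bar b\ge\int_\Sigma|b(z_Q)|/p(z)\,d\mathcal H(z)$, with $\limsup\bar b/\varepsilon<1$. Then*
$$\log Q^n(\lambda(E_n)\ge\varepsilon)\le-(1+o(1))\frac{nh(\varepsilon-\bar b)^2}{2V_\infty}.$$

**Proof of Lemma 4.3** Fix a small $\tau>0$ and let $\delta\in(0,1)$. Set
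$$Z_0=\int_\Sigma\frac{|\xi(z_Q)|}{p(z)}\,d\mathcal H,\qquad Z_1=\frac1\delta\int_\Sigma\int_{-\delta h}^{\delta h}\big|\partial_v\xi(z_Q+v\nu(z))\big|\,dv\,d\mathcal H .$$
Let $\Omega(z)$ be the oscillation of $b+\xi$ on the segment $\{z_Q+v\nu(z):|v|\le\delta h\}$. On one side of $z_Q$, an error requires $|m_Q|\le\Omega(z)$. On the other side, it requires $|m_Q|\le|(b+\xi)(z_Q)|+\Omega(z)$. By (4), $b$ is $Ch$-Lipschitz on the segment. Using (1), we get
$$\lambda(E_n\cap\mathcal T_{\delta h})\le(1+o(1))(\bar b+Z_0)+C\delta(h^2+Z_1).\tag{7}$$

By $L_1$–$L_\infty$ duality, $Z_0$ and $Z_1$ are suprema of the kind considered in Lemma 4.1. Both $|G_x|$ and $h|\partial_vG_x|$ are at most $Ch^{-d}\mathbf 1\{\|X-x\|\le Ch\}$. Also, $\mathcal H\{z:\|z_Q-y\|\le Ch\}\le Ch^{d-1}$ for every $y$. Hence both classes satisfy $|G|\le C/h$ and $\mathbb E|G|\le C$, and so $\mathbb EG^2\le C/h$. Moreover, $\mathbb EZ_0+\mathbb EZ_1\le Ca_n$. None of these constants depends on $\delta$.

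We can therefore fix $\delta$ so small that, for $n$ large, the last term of (7) exceeds $\tau\varepsilon$ with probability at most $\exp(-nh\varepsilon^2/V_\infty)$. Next, Lemma 4.2 with $w=c\delta h$ gives
$$Q^n\big(\lambda(E_n\setminus\mathcal T_{\delta h})\ge\tau\varepsilon\big)\le\exp(-c\tau\delta\,n\varepsilon h^2),$$
which is negligible because $\varepsilon=o(h)$. Outside these two events, $\lambda(E_n)\ge\varepsilon$ implies $Z_0\ge\varepsilon-\bar b-3\tau\varepsilon$ for $n$ large.

It remains to bound sharply the variance of the class defining $Z_0$. Its elements are $G=\int_\Sigma\psi(z)G_{z_Q}/p(z)\,d\mathcal H$ with $|\psi|\le1$. Let $\Gamma(z,z')=\mathbb E[G_{z_Q}G_{z'_Q}]$, which vanishes if $\|z-z'\|>Ch$. Otherwise $z_Q-z'_Q=z-z'+o(h)$ and, uniformly,
$$\Gamma(z,z')=h^{-d}\Big[\sigma^2(z)f(z)\int K_z^\infty(u)K_z^\infty\Big(u+\frac{z-z'}h\Big)du+o(1)\Big].$$
Write $\Sigma$ near $z$ as a graph over $\nu(z)^\perp$, and note that $\sigma^2f/p^2=1/\alpha$. This gives
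$$\mathbb EG^2\le\iint\frac{|\Gamma(z,z')|}{p(z)p(z')}\,d\mathcal H(z')\,d\mathcal H(z)=\frac{V_\infty+o(1)}h .$$
Apply Lemma 4.1 with $u=\varepsilon-\bar b-3\tau\varepsilon$. Here $\mathbb EZ_0=o(\varepsilon)$ and $Hu=o(1/h)$. Letting $\tau\to0$ ends the proof. $\square$

The lower bounds rest on the classical change of measure argument. Let $g=g_n$ be measurable and supported within distance $o(1)$ of $\Sigma$, with $\sup|g|\to0$. Define
$$dP_g=\Big(1+\frac{g(X)(Y-r(X))}{\sigma^2(X)}\Big)dP,\qquad\mathcal I(g)=\frac12\int\frac{g^2f}{\sigma^2}\,d\lambda .$$
For $n$ large, $P_g$ is a probability. It has design density $f$, regression function $r+g$ and conditional variance $\sigma^2+O(|g|)$.

**Lemma 4.4** *Suppose that $n\mathcal I(g)\to\infty$.*

*(a) If events $\mathcal A_n$ satisfy $\liminf P_g^n(\mathcal A_n)>0$, then $\log P^n(\mathcal A_n)\ge-(1+o(1))n\mathcal I(g)$. The same holds with $P$ and $P_g$ exchanged.*

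*(b) Take $\chi=0$ and $K_x=K$. Let $A_n\subset D$ satisfy $\liminf\lambda(A_n)/\varepsilon>1$. Suppose that $m\,\mathbb E_{P_g}S<0$ on $A_n$ and that $\inf_{A_n}|\mathbb E_{P_g}S|/a_n\to\infty$. Then $\log\mathbb P(\Lambda_n\ge\varepsilon)\ge-(1+o(1))n\mathcal I(g)$.*

**Proof of Lemma 4.4** The variable $dP_g/dP-1$ tends uniformly to 0. Under $P$, it has mean 0 and variance $2\mathcal I(g)$. Hence $\log(dP_g^n/dP^n)$ has mean $(1+o(1))n\mathcal I(g)$ under $P_g^n$ and mean $-(1+o(1))n\mathcal I(g)$ under $P^n$. Its variance is $O(n\mathcal I(g))$ under both laws.

By Chebyshev's inequality, for each $\tau>0$,
$$P^n(\mathcal A_n)\ge e^{-(1+\tau)n\mathcal I(g)}\big(P_g^n(\mathcal A_n)-o(1)\big),$$
and likewise with the two laws exchanged. This proves (a).

In (b), Chebyshev's inequality shows that, under $P_g^n$, the expected volume of $A_n\setminus(\mathcal L_n(t)\Delta\mathcal L(t))$ is $o(\lambda(A_n))$. So $P_g^n(\Lambda_n\ge\varepsilon)\to1$, and (a) applies. $\square$

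#### 4.2.2 Proof of Theorem 2.2

Take $Q=P$, $\chi=0$ and $K_x=K$, and fix a small $\tau>0$.

*Proof of (i).* As $K$ is nonnegative and radial, $\kappa(z)=\kappa$ and $V_\infty=V$. On $\Sigma$ we have $b=h^2p\beta+o(h^2)$. The upper bound is thus given by Lemma 4.3.

For the lower bound, put $\varepsilon'=\varepsilon-Bh^2$, which is of order $\varepsilon$. For a continuous function $\gamma$ on $\Sigma$, let
$$g(z+v\nu(z))=\varepsilon'\gamma(z)\|\nabla r(z)\|\,K_1(v/h)/\kappa,\qquad\vartheta=h^2\beta+\varepsilon'\gamma .$$
Then
$$\mathcal I(g)\sim\frac{h\varepsilon'^2}{2\kappa}\int_\Sigma\alpha\gamma^2\,d\mathcal H .$$
Since $\int K(u)K_1(\nu\cdot u)\,du=\kappa$ and $\varepsilon=o(h)$, we have, uniformly for $v=O(\varepsilon)$,
$$\mathbb E_{P_g}S(z+v\nu(z))=p(z)(v+\vartheta(z))+o(\varepsilon).$$

Let $\gamma_0=\pm\kappa/(V\alpha)$, with the sign of $\beta$ (and the sign $+$ where $\beta=0$). Then $\int_\Sigma|\gamma_0|=1$ and $\int_\Sigma\alpha\gamma_0^2=\kappa/V$. Choose $\gamma$ so close to $(1+2\tau)\gamma_0$ in $L_2(\mathcal H)$ that
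$$\int_\Sigma|\vartheta|\,d\mathcal H\ge\varepsilon+\tau\varepsilon',\qquad\int_\Sigma\alpha\gamma^2\,d\mathcal H\le(1+3\tau)^2\kappa/V .$$
Let $A_n$ be the set of points $z+v\nu(z)$ such that $v$ lies strictly between $0$ and $-\vartheta(z)$ and $|v+\vartheta(z)|\ge\delta\varepsilon$. For a small fixed $\delta$, Lemma 4.4(b) applies. Letting $\tau\to0$ gives the lower bound.

*Proof of (ii).* For $A\subset\mathcal T_{C\varepsilon}$, put $j(A)=\int_Am^2/(\sigma^2f)$. At $z+v\nu(z)$, the integrand is $(1+o(1))\alpha(z)v^2$. Let $l(z)$ be the length of the section of $A$ above $z$. The integral of $v^2$ over a set of length $l$ is at least $l^3/12$. By Hölder's inequality,
$$j(A)\ge\frac{1+o(1)}{12}\int_\Sigma\alpha\,l^3\,d\mathcal H\ge(1+o(1))\frac{\lambda(A)^3}{12U^2}.\tag{8}$$

By Lemma 4.2, the event $\lambda(E_n\cap D_{M\varepsilon})\ge\tau\varepsilon$ has probability at most $\exp(-c\tau M^2n\varepsilon^3)$. This is negligible for a large fixed $M$. Outside this event, $\Lambda_n\ge\varepsilon$ implies that $E_n$ contains a set $A$ with
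$$A\subset\{c\tau\varepsilon<|m|\le M\varepsilon\},\qquad\lambda(A)=(1-2\tau)\varepsilon.\tag{9}$$
On this set $b=o(|m|)$, so $-m\xi\ge(1-o(1))m^2$. Define
$$Z=\sup_A\ j(A)^{-1/2}\int_A\frac{-m\,\xi}{\sigma^2f},$$
the supremum being over all $A\subset D$ satisfying (9). By (8), we then have
$$Z\ge u:=(1-o(1))\Big(\frac{(1-2\tau)^3\varepsilon^3}{12U^2}\Big)^{1/2}.$$

The Cauchy–Schwarz inequality gives $\mathbb EZ\le Ca_n\sqrt\varepsilon=o(u)$. The functions $G$ indexing $Z$ are bounded by $H=C\varepsilon^{-1/2}$, so $Hu\to0$. Jensen's inequality for the density $K$ gives
$$\mathbb EG^2\le\frac1{j(A)}\int_A\frac{m^2(x)}{(\sigma^2f)^2(x)}\,\mathbb E\Big[\frac{(Y-t)^2}{h^d}K\Big(\frac{X-x}h\Big)\Big]dx=1+o(1).$$
Lemma 4.1 yields $\log\mathbb P(Z\ge u)\le-(1+o(1))nu^2/2$. Letting $\tau\to0$ proves the upper bound.

For the lower bound, put $v_*(z)=\varepsilon\alpha(z)^{-1/2}/(2U)$. In the coordinates $(z,v)$, let
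$$g=-(1+\tau)(r-t)\mathbf 1\{|v|\le(1+3\tau)v_*\},\qquad A_n=\{\tau v_*\le|v|\le(1+2\tau)v_*\}.$$
Then $\lambda(A_n)\sim(1+\tau)\varepsilon$ and $\mathcal I(g)\sim(1+\tau)^2(1+3\tau)^3\varepsilon^3/(24U^2)$. Since $h=o(\varepsilon)$, we have $\mathbb E_{P_g}S=-\tau m+O(h^2)$ on $A_n$, where $|m|$ is of order $\varepsilon$. Apply Lemma 4.4(b) and let $\tau\to0$.

*Proof of (iii).* For almost every $x\in D$, the function $\mathcal M(x,\cdot)$ is strictly convex and has a minimizer $\theta_*(x)$, whose sign is opposite to that of $m(x)$. Let $\theta_M$ be the truncation of $\theta_*$ to $[-M,M]$. For $A\subset D$, put
$$\psi_A(y)=h^{-d}\int_AK((y-x)/h)\,\theta_M(x)\,dx .$$
As $\theta_MS\ge0$ on $E_n$, we have $\sum_i(Y_i-t)\psi_{E_n}(X_i)\ge0$.

The functions $\psi_A$ are bounded by $M$, are $CM/h$-Lipschitz, and vanish outside a fixed bounded set. Hence the family $\{\psi_A:\lambda(A)\ge\varepsilon\}$ contains a $\tau$-net for the supremum norm whose log-cardinality is $O(h^{-d})=o(n)$. A union bound and Markov's inequality give
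$$n^{-1}\log\mathbb P(\Lambda_n\ge\varepsilon)\le C\tau+o(1)+\sup_{\lambda(A)\ge\varepsilon}\log\mathbb Ee^{(Y-t)\psi_A(X)} .$$
By Jensen's inequality,
$$\mathbb Ee^{(Y-t)\psi_A(X)}\le1-\int_A\int K(u)f(x+hu)\big[1-\mathcal M(x+hu,\theta_M(x))\big]\,du\,dx .$$
Translations are continuous in $L_1(\mathbb R^d;C[-M,M])$, so the inner integral converges in $L_1(D)$ to $f(x)[1-\mathcal M(x,\theta_M(x))]$. As $M\to\infty$, this converges boundedly to $\iota(x)$. The upper bound follows.

Conversely, let $A\subset D$ be a set with $\lambda(A)>\varepsilon$ on which $\theta_*$ is bounded. Put $\theta=(\theta_*+\tau\operatorname{sgn}\theta_*)\mathbf 1_A$, and let $P'$ be the law proportional to $e^{\theta(X)(Y-t)}P$. Under $P'$, the statistic $S$ converges in probability, in $L_1(D)$, to a positive multiple of $f(x)\,\partial_\theta\mathcal M(x,\theta(x))$. Almost everywhere on $A$, this limit has the sign opposite to that of $m$. Thus $P'^n(\Lambda_n\ge\varepsilon)\to1$.

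The law of large numbers for the log-likelihood ratio then gives
$$\liminf n^{-1}\log\mathbb P(\Lambda_n\ge\varepsilon)\ge\log\mathbb Ee^{\theta(X)(Y-t)}-\mathbb E_{P'}[\theta(X)(Y-t)].$$
As $\tau\to0$, the right-hand side tends to $\log(1-\int_A\iota)$. Since $\iota$ is bounded and nonnegative, $A$ can be chosen with $\int_A\iota$ arbitrarily close to $I(\varepsilon)$. $\square$

### 4.3 Proof of Theorem 2.3

#### 4.3.1 Preliminary results

Put $\omega=(\sigma^2/p)^{1/3}$ on $\Sigma$. Then
$$W=\int_\Sigma\frac{\omega^2}{\|\nabla r\|}\,d\mathcal H=\int_\Sigma\frac{\omega^5f}{\sigma^2}\,d\mathcal H=\int_\Sigma\frac{d\mathcal H}{\alpha\,\omega}.\tag{10}$$
The next lemma is an instance of the duality between optimal kernels and optimal recovery (Donoho [5]). We prove it in the form we need.

**Lemma 4.5** *For every $\tau>0$ there are kernels $K^e(u)$, indexed by unit vectors $e$, smooth in $(e,u)$ and supported in a fixed ball $\mathcal B_0$, such that for every $q\in C^2(\mathcal B_0)$,*
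$$\Big|\int K^eq-q(0)\Big|\le\frac{1+\tau}5\,\sup_{\mathcal B_0}\|\nabla^2q\|_{\rm op},\tag{11}$$
*and*
$$\int_{e^\perp}\Big|\int K^e(u)K^e(u+w)\,du\Big|\,d\mathcal H(w)\le(1+\tau)\frac{16}{25F}.\tag{12}$$

**Proof of Lemma 4.5** Any $\Phi$ in the definition of $F$ satisfies $\Phi(v)+\Phi(-v)\ge2-v^2$, so $F>0$. By scaling and Young's inequality, every $\Phi\in C_c^\infty(\mathbb R)$ satisfies
$$|\Phi(0)|\le\Big(\frac{\|\Phi\|_2}{\sqrt F}\Big)^{4/5}\|\Phi''\|_\infty^{1/5}\le\frac{4}{5\sqrt F}\|\Phi\|_2+\frac15\|\Phi''\|_\infty .$$
The Hahn–Banach theorem in $L_2\times C_0$ provides a function $k_0$ with $\|k_0\|_2\le4/(5\sqrt F)$, and a measure $\mu$ of total variation at most $1/5$, such that $\mu''=k_0-\delta_0$ as distributions.

Thus $\mu$ is a continuous integrable function. On each unit interval away from 0, the $L_2$ norms of $\mu$ and $\mu'$ are bounded by a constant times the sum of the $L_1$ norm of $\mu$ and the $L_2$ norm of $k_0$ on that interval. Hence $\mu$ and $\mu'$ are square integrable at infinity.

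Let $\psi$ be a smooth cutoff with values in $[0,1]$, equal to 1 near 0, and put $\mu_M=\psi(\cdot/M)\mu$. The compactly supported function $k_M=\delta_0+\mu_M''$ tends to $k_0$ in $L_2$ as $M\to\infty$. It satisfies $\int k_Mq-q(0)=\int\mu_Mq''$ for $q\in C^2(\mathbb R)$.

Let $k$ be the convolution of $k_M$ with a smooth even density supported in $[-\delta,\delta]$. Let $\rho$ be a smooth radial function on $\mathbb R^d$, supported in the ball of radius $\delta$, whose restriction to each hyperplane through 0 is a probability density. Set
$$K^e(u)=k(e\cdot u)\,\rho(u-(e\cdot u)e).$$
Each of the two symmetric smoothings adds at most $\delta^2/2$ to the constant $1/5$, which gives (11) for small $\delta$. The left-hand side of (12) equals $\|k\|_2^2\le\|k_M\|_2^2$, which gives (12) for large $M$. $\square$

Applied to affine functions, (11) shows that $\int K^e=1$ and $\int uK^e(u)\,du=0$.

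#### 4.3.2 Proof of Theorem 2.3

*Lower bound.* Fix $\tau>0$ and a function $\Phi$ admissible in the definition of $F$. Let $\tilde\omega$ and $\gamma$ be smooth positive functions near $\Sigma$, with $\gamma>\|\nabla r\|$ on $\Sigma$. Define $h$ by
$$Lh^2\int_\Sigma\frac{\tilde\omega^2}{\|\nabla r\|}\,d\mathcal H=(1+\tau)\varepsilon .$$
Near $\Sigma$, let
$$g=Lh^2\tilde\omega^2\,\Phi\Big(\frac{r-t}{h\tilde\omega\gamma}\Big),$$
and let $g=0$ elsewhere. For $n$ large, $g$ is of class $C^2$ and is supported within $O(h)$ of $\Sigma$. Moreover,
$$\nabla^2g=L\,\Phi''\Big(\frac{r-t}{h\tilde\omega\gamma}\Big)\frac{\nabla r\nabla r^{\top}}{\gamma^2}+O(h),\qquad\sup|g|=O(\varepsilon)=o(\eta).$$
Hence $P_g$ and $P_{-g}$ belong to $\mathcal N_n$ for $n$ large.

Within $D$, their level sets differ on $\{|r-t|<|g|\}$. Wherever $|r-t|=O(h^2)$, the argument of $\Phi$ is $O(h)$, so this set has volume $(2+o(1))(1+\tau)\varepsilon$. By the triangle inequality, any estimator is at distance at least $\varepsilon$ from one of the two level sets. One of these two events has $P^n$-probability at least $1/2$. Since $n\varepsilon^{5/2}\to\infty$, Lemma 4.4(a) gives
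$$\log\inf_{\hat{\mathcal L}}\Pi_n(\hat{\mathcal L})\ge-(1+o(1))\,n\mathcal I(g),$$
where
$$\mathcal I(g)\sim\frac{L^2h^5\|\Phi\|_2^2}2\int_\Sigma\frac{\tilde\omega^5f}{\sigma^2}\,\frac{\gamma}{\|\nabla r\|}\,d\mathcal H .$$
Now let $\tilde\omega\to\omega$ and $\gamma\to\|\nabla r\|$ uniformly on $\Sigma$, let $\|\Phi\|_2^2\to F$, and let $\tau\to0$. By (10), the coefficient of $\varepsilon^{5/2}$ in $\mathcal I(g)$ tends to $\frac12FL^2(LW)^{-5/2}W=c_*$.

*Construction of the estimator.* Put $h=\sqrt\varepsilon$ and $\ell=\eta^{1/(2d+9)}$. Reserve the first $n_0=\lceil\ell n\rceil$ observations for a pilot step. With a fixed smooth, radial, compactly supported density $K_0$, define $\hat f$, $\hat m$ and $\hat s$ as
$$\frac1{n_0\ell^d}\sum_{i\le n_0}(Y_i-t)^jK_0\Big(\frac{X_i-x}\ell\Big)$$
for $j=0,1,2$ respectively. On $\hat D=D\cap\{|\hat m|\le\ell\}$, set
$$\hat e=\frac{\nabla\hat m}{\|\nabla\hat m\|},\qquad\hat\omega=\Big(\frac{\hat s}{\hat f\,\|\nabla\hat m\|}\Big)^{1/3},\qquad\hat W=\frac1{2\ell}\int_{\hat D}\hat\omega^2\hat f\,d\lambda,\qquad\hat\gamma=\frac{\hat\omega}{(L\hat W)^{1/2}} .$$
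With the kernels of Lemma 4.5, let
$$K_x(u)=\hat\gamma(x)^{-d}K^{\hat e(x)}\big(u/\hat\gamma(x)\big)\quad\text{for }x\in\hat D,$$
and let $K_x=K_0$ elsewhere. The estimator is $\hat{\mathcal L}_n=\{S>0\}$, where $S$ is the statistic (3) with $\chi=\hat m$, computed from the remaining $n-n_0\sim n$ observations. If one of these quantities is undefined, we set $\hat{\mathcal L}_n=\emptyset$.

*The pilot step.* The three pilot estimators and their derivatives up to order two are averages of terms that are bounded by $C\ell^{-d-2}$ and are $C\ell^{-d-3}$-Lipschitz. Apply Hoeffding's inequality on a grid of mesh $c\ell^{d+5}$. All these functions then lie within $\ell^2$ of their means on a compact neighborhood of $D$, outside an event of probability at most
$$C\ell^{-C}\exp(-cn\ell^{2d+9})=C\ell^{-C}\exp(-cn\eta).$$
Since $\eta\ge\varepsilon\ge n^{-2/5}$ for $n$ large, this is eventually smaller than $\exp(-Mn\varepsilon^{5/2})$ for every $M$. The bound is uniform over $\mathcal N_n$.

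We now condition on a pilot sample outside this event. The perturbation $r_Q-r$ contributes $O(\eta)$ to the mean of $\hat m$ and $O(\eta/\ell^2)=o(1)$ to its $C^2$ norm. Therefore $\hat m\to m$ in $C^2$ near $D$, and $|\hat m-m|=O(\ell^2)$. Similarly, $\hat f\to f$ and $\hat s\to f(\sigma^2+(r-t)^2)$ uniformly near $\Sigma$.

Thus $\hat D$ lies between the two sets $D\cap\{|m|\le\ell\pm C\ell^2\}$. It contains $\mathcal T_h$ in its interior, because $h+\eta=o(\ell)$. At a point $z+v\nu(z)$ of $\hat D$, we have $\hat e=\nu(z)+o(1)$ and $\hat\omega=\omega(z)+o(1)$, uniformly. Consequently,
$$\hat W\to\int_\Sigma\frac{\omega^2f}p\,d\mathcal H=W .$$
On $\hat D$, the gradient of $\hat e$ is bounded, and that of $\hat\gamma$ is $O(\ell^{-d-1})=O(1/h)$. All the conditions on $\chi$ and $K_x$ in Sections 4.1.1 and 4.2.1 are therefore satisfied. The limit $K_z^\infty$ is the kernel $K^{\nu(z)}$ dilated by the factor $\omega(z)/\sqrt{LW}$.

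*Upper bound.* Within distance $Ch$ of $z_Q$, the Hessian of
$$m_Q-\hat m=f(r_Q-r)+(m-\hat m)$$
has operator norm at most $Lf(z)+o(1)$. By (4), (10) and (11),
$$\int_\Sigma\frac{|b(z_Q)|}{p(z)}\,d\mathcal H\le\frac{1+\tau+o(1)}5\,h^2\int_\Sigma\frac{\omega^2}{LW}\,\frac{Lf}p\,d\mathcal H=\frac{1+\tau+o(1)}5\,\varepsilon .$$
A dilation divides the left-hand side of (12) by the dilation factor. By (10) and (12),
$$V_\infty\le(1+\tau)\frac{16}{25F}\sqrt{LW}\int_\Sigma\frac{d\mathcal H}{\alpha\,\omega}=(1+\tau)\frac{16\,L^{1/2}W^{3/2}}{25F}.$$
Finally, $h^2=\varepsilon$, $\varepsilon/h\to0$ and $(\varepsilon/a_n)^2=n\varepsilon^{(d+4)/2}\to\infty$.

Lemma 4.3 thus applies along every sequence of laws in $\mathcal N_n$ and every sequence of pilot samples outside the exceptional event, so its conclusion holds uniformly. We obtain
$$\limsup\frac{\log\Pi_n(\hat{\mathcal L}_n)}{n\varepsilon^{5/2}}\le-\frac{(4-\tau)^2}{16(1+\tau)}\,c_* .$$
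As $\tau$ can be taken arbitrarily small, this proves the second assertion. Together with the lower bound, it proves the first. $\square$

## References

[1] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *The Annals of Statistics*, 35:608–633, 2007.

[2] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334:495–500, 2002.

[3] B. Cadre. Kernel estimation of density level sets. *Journal of Multivariate Analysis*, 97:999–1023, 2006.

[4] H. D. Dau, T. Laloë, and R. Servien. Exact asymptotic limit for kernel estimation of regression level sets. *Statistics and Probability Letters*, 161:108721, 2020.

[5] D. L. Donoho. Statistical estimation and optimal recovery. *The Annals of Statistics*, 22:238–270, 1994.

[6] C. R. Doss and G. Weng. Bandwidth selection for kernel density estimators of multivariate level sets and highest density regions. *Electronic Journal of Statistics*, 12:4313–4376, 2018.

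[7] D. A. Freedman. On tail probabilities for martingales. *The Annals of Probability*, 3:100–118, 1975.

[8] F. Gao. Moderate deviations and law of the iterated logarithm in $L_1(\mathbb R^d)$ for kernel density estimators. *Stochastic Processes and their Applications*, 118:452–473, 2008.

[9] A. Korostelev. A minimaxity criterion in nonparametric regression based on large-deviations probabilities. *The Annals of Statistics*, 24:1075–1083, 1996.

[10] T. Laloë and R. Servien. Nonparametric estimation of regression level sets. Preprint hal-00674197v1, 2012.

[11] S. L. Leonov. On the solution of an optimal recovery problem and its applications in nonparametric regression. *Mathematical Methods of Statistics*, 6:476–490, 1997.

[12] D. Louani. Large deviations for the $L_1$-distance in kernel density estimation. *Journal of Statistical Planning and Inference*, 90:177–182, 2000.

[13] T. Ma, K. A. Verchand, and R. J. Samworth. High-probability minimax lower bounds. Preprint arXiv:2406.13447, 2024.

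[14] D. M. Mason and W. Polonik. Asymptotic normality of plug-in level set estimates. *The Annals of Applied Probability*, 19:1108–1142, 2009.

[15] P. Massart and É. Nédélec. Risk bounds for statistical learning. *The Annals of Statistics*, 34:2326–2366, 2006.

[16] A. Mokkadem, M. Pelletier, and B. Thiam. Large and moderate deviations principles for kernel estimators of the multivariate regression. *Mathematical Methods of Statistics*, 17:146–172, 2008.

[17] A. Puhalskii and V. Spokoiny. On large-deviation efficiency in statistical inference. *Bernoulli*, 4:203–272, 1998.

[18] W. Qiao. Asymptotics and optimal bandwidth for nonparametric estimation of density level sets. *Electronic Journal of Statistics*, 14:302–344, 2020.

[19] P. Rigollet and R. Vert. Optimal rates for plug-in estimators of density level sets. *Bernoulli*, 15:1154–1178, 2009.
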